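# Agnostic Learning of Polynomial Threshold Functions with Queries in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Known agnostic learners for polynomial threshold functions (PTFs) take time $n^{\mathrm{poly}(1/\epsilon)}$, even for quadratics under the Gaussian distribution. We show that membership queries remove the accuracy from the exponent. For every fixed $d$, degree-$d$ PTFs on $\mathbb R^n$ can be learned to error $\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$ under any unknown product distribution. The same algorithm agnostically learns polynomials of any fixed degree over $\mathbb F_2$ in fully polynomial time. It also learns intersections and majorities of polynomially many PTFs from noiseless queries. The algorithm is improper. It fits random columns of the label function, tests the residuals against the fitted columns themselves, and recurses on the degree.

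## 1 Introduction

Work on agnostic learning of threshold functions to optimal error follows two main approaches, polynomial regression [13] and dimension reduction by queries [4]. The first uses only random examples. It learns degree-$d$ PTFs under the Gaussian distribution in time $n^{\tilde O(d^2/\epsilon^2)}$ [14, 21]. Under lattice assumptions, no learner restricted to random examples is fully polynomial, even for $d=1$ [5, 22]. The second learns Gaussian halfspaces in time $\mathrm{poly}(n)2^{\mathrm{poly}(1/\epsilon)}$. It needs the concept to depend on few directions, which fails for $d\ge2$. The authors of [4] give evidence that proper query learners cannot be fully polynomial, and leave the improper case open. For PTFs on the cube, the query learner of [15] reaches very small $\epsilon$, but takes time about $2^{n-n/(d+1)}$.

This paper settles the improper case for every fixed degree. Regard the label function $f$ as a matrix whose rows are indexed by the first $i$ coordinates and whose columns are indexed by the rest. A PTF is close to a combination, with small total coefficient, of phases $\exp(2\pi\sqrt{-1}\,p)$ of degree $d$. The matrix of a quadratic phase can be a Hadamard matrix, so low-rank approximation does not apply. However, any two columns of a phase of degree $d$ differ by a phase of degree $d-1$. We therefore sample columns $f_1,\dots,f_M$ and compute explicit functions $h_1,\dots,h_M$ such that

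$$\left|\mathbb E\left[(f_j-h_j)\,\phi\,\bar\ell\,\right]\right|\le\gamma\quad\text{for every phase $\ell$ of degree } d-1. \tag{1}$$

Here $\phi$ ranges over the fits obtained for $i-1$ coordinates, restricted according to the value of coordinate $i$, and over the new fits $h_1,\dots,h_M$. A learner for degree $d-1$ suffices to enforce (1).

We prove that passing from $i-1$ to $i$ coordinates loses only an additive $O(\epsilon/n)$ in correlation on average, and that the precision $\gamma$ need not shrink as $i$ grows. Hence the precision is squared once per degree, rather than once per coordinate. This gives running time $(2nd/\epsilon)^{O(d2^d)}$ for PTFs and $(2n/\epsilon)^{O(2^d)}$ for polynomials over $\mathbb F_2$. For the latter, fully polynomial agnostic learners were known for $d=1$ [9, 17]. They were obtained recently for $d=2$ through an algorithmic polynomial Freiman–Ruzsa theorem [1], following [24, 3]. The cubic algorithm of [16] is not polynomial in $1/\epsilon$. Our proof uses no additive combinatorics.

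Several ingredients come from earlier work. Coordinate-by-coordinate sweeps are used for parities [9, 17], tensor trains [20], and improper agnostic learning of matrix product states [2]. Reusing the right sketch of a matrix as its left test matrix, so that a two-sided approximation acts as an orthogonal projection, is the device of Zhou and Tao [25]. Our fitting loop is the boosting argument of [23, 7], and the passage from small residual correlations to small loss follows [7, 10]. The new step is to perform the projection modulo unknown phases of lower degree, as in (1).

## 2 Bilateral fitting based learning

After fixing the model, we describe a procedure that fits several functions jointly and a sweep that finds one correlated function. The two call each other, with the degree decreasing.

### 2.1 Queries, cells and phases

Let $\mu=\mu_1\times\dots\times\mu_n$ be an unknown product distribution on $\mathbb R^n$ from which the learner can draw samples. An *oracle* for a Borel function $f:\mathbb R^n\to[-1,1]$ answers a query $x$ with a label $Y\in[-1,1]$ of mean $f(x)$, using fresh randomness. An arbitrary deterministic labeling is a special case. We write $\langle f,g\rangle=\mathbb E_\mu[f\bar g]$ and $\|f\|^2=\langle f,f\rangle$. We set $\operatorname{sign}(0)=1$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$, and $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$. Accuracy and confidence parameters lie in $(0,1)$. Running time counts samples, queries, comparisons and arithmetic operations.

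Each axis is partitioned into $q$ *cells*, which are points or intervals and may be empty. They are chosen later. Let $c_i(x)\in[q]$ be the index of the cell containing $x_i$, and let $c_S(x)=(c_i(x))_{i\in S}$. For $m\le n$, the *phases of degree $d$* in the first $m$ coordinates are

$$\mathcal P_d^m=\Big\{e\Big(\sum_{S\subseteq[m],\,|S|\le d}\theta_S(c_S(x))\Big)\ :\ \theta_S:[q]^S\to\mathbb R\Big\}.$$

This set is closed under products and conjugation. For a function $f$ of the first $m$ coordinates, put

$$\|f\|_{(d)}=\sup_{g\in\mathcal P_d^m}|\langle f,g\rangle| .$$

In particular $\|f\|_{(0)}=|\mathbb Ef|$. Phases occur only in the analysis.

A function is *explicit* if it takes values in $[-1,1]$ and is given as a circuit with arithmetic, clip and sign gates over the indicators $\mathbf 1[c_i(x)=b]$. Evaluating it requires no queries.

### 2.2 Joint fitting

Section 2.3 defines a procedure $\mathrm{Find}_d(f,\epsilon,\delta)$. We call its answer *correct* if

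- the answer is "none" and $\|f\|_{(d)}\le\epsilon$, or
- the answer is an explicit function $v$ with $\langle f,v\rangle\ge\epsilon^2/32$.

The fitting procedure takes oracles for functions $f_1,\dots,f_M$ of the first $m$ coordinates, and a finite set $\Phi$ of explicit functions of those coordinates.

**Procedure $\mathrm{Fit}_d(f_1,\dots,f_M;\Phi,\gamma,\delta)$.** Set $\beta=\gamma^2/64$, $R=\lfloor M/\beta^2\rfloor+1$ and $N=RM(|\Phi|+2M)$. Start from $h_1=\dots=h_M=0$ and perform the following round at most $R$ times.

1. Let $\Phi^+=\Phi\cup\{h_l,\ \operatorname{sign}h_l: l\in[M]\}$.
2. For every $j\in[M]$ and $\phi\in\Phi^+$, call $\mathrm{Find}_d\big(\tfrac12(f_j-h_j)\phi,\ \gamma/2,\ \delta/N\big)$.
3. If every answer is "none", stop. Otherwise choose one pair $(j,\phi)$ whose call returned a function $v$, and replace $h_j$ by $\operatorname{clip}(h_j+\beta\phi v)$.

Return $h_1,\dots,h_M$.

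The oracle needed in step 2 obtains a label $Y$ for $f_j$ at $x$ and returns $\frac12(Y-h_j(x))\phi(x)\in[-1,1]$.

### 2.3 Sweep over the coordinates

Let $f$ be a function of the first $m$ coordinates, where $1\le m\le n$.

**Procedure $\mathrm{Sweep}_d(f,\epsilon)$.** If $d=0$, return the constant $+1$ or $-1$ with equal probability. Otherwise set

$$M=\left\lceil(32n/\epsilon)^2\right\rceil,\qquad \gamma=\frac{\epsilon^2}{16nq},\qquad H_0=\{1\}. \tag{2}$$

For $i=1,\dots,m$, do the following.

1. Draw independent suffixes $z_{i,1},\dots,z_{i,M}$ from $\mu_{i+1}\times\dots\times\mu_m$. Define $f_{i,j}(x)=f(x,z_{i,j})$ for $x\in\mathbb R^i$. When $i=m$, the suffixes are empty.
2. Let $\Phi_i=\{h\cdot\mathbf 1[c_i=b]: h\in H_{i-1},\ b\in[q]\}$.
3. Let $H_i=(h_{i,1},\dots,h_{i,M})$ be the output of $\mathrm{Fit}_{d-1}(f_{i,1},\dots,f_{i,M};\Phi_i,\gamma,1/(4n))$.

Return $v=\frac1M\sum_jh_{m,j}$. All functions built during a sweep are stored as gates of one shared circuit.

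**Procedure $\mathrm{Find}_d(f,\epsilon,\delta)$.** Run $\mathrm{Sweep}_d(f,\epsilon)$ independently $r=\lceil\log_2(2/\delta)\rceil$ times. For each output $v$, estimate $\langle f,v\rangle$ within $\epsilon^2/32$, with failure probability at most $\delta/(2r)$. By Hoeffding's inequality, $O(r/\epsilon^4)$ fresh labeled samples suffice. Return an output whose estimate is at least $\epsilon^2/16$, or "none" if there is no such output.

Our learner is the single call $\mathrm{Fit}_d(f;\{1\},\tau,\delta)$, with cells and precision $\tau$ chosen according to the concept class.

## 3 Error and running time bounds

We first give the guarantees for phases and then their consequences for learning.

**Theorem 1 (Correlation bound).** *For every $d\ge0$, the answer of $\mathrm{Find}_d(f,\epsilon,\delta)$ is correct with probability at least $1-\delta$. Its running time is $(2nq/\epsilon)^{O(2^d)}\log^2(2/\delta)$.*

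The proof is in Section 4.1. The function returned need not be a phase, and the algorithm never identifies a phase that correlates with $f$.

**Theorem 2 (Residual bound).** *The call $\mathrm{Fit}_d(f;\{1\},\tau,\delta)$ takes time $(2nq/\tau)^{O(2^d)}\log^2(2/\delta)$. With probability at least $1-\delta$, it returns an explicit $h$ with*

$$\|f-h\|_{(d)}\le\tau,\qquad|\langle f-h,h\rangle|\le\tau,\qquad|\langle f-h,\operatorname{sign}h\rangle|\le\tau. \tag{3}$$

The proof is in Section 4.2. Thus one small circuit reproduces the correlation of $f$ with all phases of degree $d$.

From now on $d\ge1$. A *degree-$d$ PTF* is a function $\operatorname{sign}p(x)$, where $p$ is a real polynomial of degree at most $d$ with arbitrary coefficients. Let $\mathcal T_{d,k}$ be the class of $\{\pm1\}$-valued functions of $k$ such PTFs. For labels in $\{\pm1\}$, write $\operatorname{err}(G)=\Pr_{x\sim\mu,\,Y}[G(x)\ne Y]$. The next theorem is our main result.

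**Theorem 3 (Agnostic error bound).** *Given samples from any product distribution on $\mathbb R^n$ and any oracle with labels in $\{\pm1\}$, one can compute an explicit $h$ such that, with probability at least $1-\delta$,*

$$\operatorname{err}(\operatorname{sign}h)\le\inf_{G\in\mathcal T_{d,k}}\operatorname{err}(G)+\epsilon .$$

*The running time is $(2ndk/\epsilon)^{O(kd2^d)}\log^2(2/\delta)$. In particular, PTFs of any fixed degree are agnostically learnable in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

The proof is in Section 4.3. The theorem covers the standard Gaussian and the uniform distribution on the cube, and assumes no margin, moment or anticoncentration condition. For $k=1$, $\epsilon=1/\mathrm{poly}(n)$ and $d\le(1-c)\log_2n$ with constant $c\in(0,1)$, the time is $2^{\tilde O(n^{1-c})}$. Some restriction on the distribution is needed: queries do not help distribution-free agnostic learning [6], which is hard for halfspaces under lattice assumptions [22].

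**Theorem 4 (Agnostic error bound, modular polynomials).** *Let $\mu$ be a product distribution on $\{0,\dots,q-1\}^n$ and let $\kappa\ge2$ be an integer. The error guarantee of Theorem 3 holds for the class of functions $\sigma(P(x)\bmod\kappa)$, where $P$ is an integer polynomial of degree at most $d$ and $\sigma:\mathbb Z_\kappa\to\{\pm1\}$ is arbitrary. The running time is $(nq\kappa/\epsilon)^{O(2^d)}\log^2(2/\delta)$.*

The proof is in Section 4.4. Taking $q=\kappa=2$ gives a fully polynomial improper agnostic learner for binary Reed–Muller codes of every fixed order, at every noise rate.

The exponent in Theorem 3 grows with the number of PTFs. The last two theorems avoid this when the PTFs are combined linearly.

**Theorem 5 (Error bound, majorities).** *Let $\mu$ be a product distribution on $\mathbb R^n$. Suppose the oracle returns $f=\operatorname{sign}(\sum_tw_tG_t)$, where the $G_t$ are degree-$d$ PTFs and the $w_t$ are integers with $\sum_t|w_t|\le W$ for a given $W\ge1$. In time $(2ndW/\epsilon)^{O(d2^d)}\log^2(2/\delta)$, one can compute an explicit $h$ with $\operatorname{err}(\operatorname{sign}h)\le\epsilon$ with probability at least $1-\delta$.*

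The proof is in Section 4.5. Constants are PTFs, so an intersection of $k$ PTFs has this form with $W=2k$. For example, intersections of $k$ ellipsoids are learnable in time $\mathrm{poly}(n,k,1/\epsilon)$.

**Theorem 6 (Squared error bound, networks).** *Let $\mu$ be a product distribution on $\mathbb R^n$, let the labels lie in $[-1,1]$, and let $W\ge1$. Let $\mathcal N$ consist of all finite sums $\sum_tw_t\sigma_t(p_t(x))$ with $\sum_t|w_t|\le W$, $\deg p_t\le d$ and nondecreasing $\sigma_t:\mathbb R\to[-1,1]$. Within the time bound of Theorem 5, one can compute an explicit $h$ such that, with probability at least $1-\delta$,*

$$\mathbb E(Y-h(x))^2\le\inf_{G\in\mathcal N}\mathbb E(Y-G(x))^2+\epsilon .$$

The proof is in Section 4.6. The bound does not depend on the width, and the activations need not be known.

## 4 Proofs of the bounds

### 4.1 Proof of Theorem 1

We use three lemmas, on fitting, on the sweep and on the cost. Say that $\mathrm{Find}_d$ is *valid* if, on every input $(f,\epsilon,\delta)$, its answer is correct with probability at least $1-\delta$.

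**Lemma 1.** *Suppose $\mathrm{Find}_d$ is valid. With probability at least $1-\delta$, the output of $\mathrm{Fit}_d(f_1,\dots,f_M;\Phi,\gamma,\delta)$ satisfies*

$$\|(f_j-h_j)\phi\|_{(d)}\le\gamma\quad\text{for all } j\in[M]\text{ and }\phi\in\Phi\cup\{h_l,\operatorname{sign}h_l:l\in[M]\}. \tag{4}$$

*Proof.* There are at most $N$ calls to $\mathrm{Find}_d$. Conditionally on the past, each has a fixed input and fails with probability at most $\delta/N$. So all answers are correct with probability at least $1-\delta$, and we assume this.

Whenever an update is made,

$$\langle f_j-h_j,\phi v\rangle\ge 2\cdot\frac{(\gamma/2)^2}{32}=\beta .$$

Since $f_j$ takes values in $[-1,1]$, clipping does not increase the distance to $f_j$. Since also $|\phi v|\le1$,

$$\|f_j-\operatorname{clip}(h_j+\beta\phi v)\|^2\le\|f_j-h_j\|^2-2\beta^2+\beta^2 .$$

The nonnegative quantity $\sum_j\|f_j-h_j\|^2$ is initially at most $M$, so fewer than $R$ updates occur. Hence the procedure stops in a round in which every answer is "none". Correctness of those answers is (4). ∎

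**Lemma 2.** *Let $d\ge1$ and suppose $\mathrm{Find}_{d-1}$ is valid. If $\|f\|_{(d)}>\epsilon$, then with probability at least $1/2$ the output $v$ of $\mathrm{Sweep}_d(f,\epsilon)$ satisfies $\langle f,v\rangle\ge\epsilon^2/8$.*

*Proof.* Fix $g=e(\sum_S\theta_S)\in\mathcal P_d^m$ with $|\langle f,g\rangle|>\epsilon$. We may take $\theta_\emptyset=0$.

*Factoring the phase.* Let

$$g_i=e\Big(\sum_{S:\ \max S=i}\theta_S\Big),\qquad g_{>i}=g_{i+1}\cdots g_m ,$$

so that $g_{>0}=g$ and $g_{>m}=1$. Every set $S$ occurring in $g_i$ contains $i$. Fixing $c_i$ therefore lowers the degree:

$$g_i=\sum_{b=1}^q\mathbf 1[c_i=b]\,g_{i,b},\qquad g_{i,b}\in\mathcal P_{d-1}^{i-1}. \tag{5}$$

Every set occurring in $g_{>i}$ contains an index larger than $i$. Fixing the suffix therefore lowers the degree too:

$$\ell_{i,j}:=g_{>i}(\,\cdot\,,z_{i,j})\in\mathcal P_{d-1}^i .$$

For $1\le i\le m$, define three functions of the first $i$ coordinates:

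$$\psi_i(x)=\mathbb E_z\big[f(x,z)\overline{g_{>i}(x,z)}\big],\qquad \hat\psi_i=\frac1M\sum_jf_{i,j}\bar\ell_{i,j},\qquad\tilde\psi_i=\frac1M\sum_jh_{i,j}\bar\ell_{i,j},$$

where $z\sim\mu_{i+1}\times\dots\times\mu_m$. Also set $\psi_0=\langle f,g\rangle$ and $\tilde\psi_0=1$. The measure is a product and $g_{>i-1}=g_ig_{>i}$. Hence every bounded function $u$ of the first $i-1$ coordinates satisfies

$$\langle\psi_i,ug_i\rangle=\langle f,u\,g_{>i-1}\rangle=\langle\psi_{i-1},u\rangle. \tag{6}$$

*Sampling error.* Put $\Delta_i=\|\psi_i-\hat\psi_i\|$. For each $x$, the value $\hat\psi_i(x)$ is an average of $M$ independent variables of modulus at most $1$ and mean $\psi_i(x)$. Thus $\mathbb E\Delta_i^2\le1/M$, and (2) gives $\mathbb E\sum_i\Delta_i\le\epsilon/32$. By Markov's inequality, with probability at least $3/4$,

$$\sum_{i=1}^m\Delta_i\le\epsilon/8. \tag{7}$$

By Lemma 1, all $m$ calls to $\mathrm{Fit}_{d-1}$ satisfy their guarantee (4) with probability at least $3/4$. Both events hold with probability at least $1/2$. We assume them, and the rest of the argument is deterministic.

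*Fitting error.* Let $\phi\in\Phi_i\cup H_i$ and $\ell\in\mathcal P_{d-1}^i$. The function $\phi$ is real and $\ell\,\ell_{i,j}\in\mathcal P_{d-1}^i$, so (4) gives

$$|\langle\hat\psi_i-\tilde\psi_i,\phi\ell\rangle|\le\frac1M\sum_j\big|\langle(f_{i,j}-h_{i,j})\phi,\ \ell\,\ell_{i,j}\rangle\big|\le\gamma. \tag{8}$$

By (5), $\tilde\psi_{i-1}g_i$ is a sum over $b\in[q]$ of averages of functions $\phi\ell$ with $\phi\in\Phi_i$ and $\ell\in\mathcal P_{d-1}^i$. By definition, $\tilde\psi_i$ is an average of such functions with $\phi\in H_i$. Applying (8) to each term yields

$$|\langle\hat\psi_i-\tilde\psi_i,\ \tilde\psi_{i-1}g_i\rangle|\le q\gamma, \tag{9}$$

$$|\langle\hat\psi_i-\tilde\psi_i,\ \tilde\psi_i\rangle|\le\gamma. \tag{10}$$

*Propagating the correlation.* Let

$$s_i=\|\tilde\psi_i\|,\qquad\lambda_i=\epsilon-2\sum_{t=1}^i\Delta_t-\frac{i\epsilon}{4n}.$$

By (7), $\lambda_i\ge\epsilon/2$ for all $i\le m$. We show by induction that

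$$s_i\ge\epsilon/2\quad\text{and}\quad|\langle\psi_i,u_i\rangle|\ge\lambda_i,\qquad\text{where } u_i=\tilde\psi_i/s_i. \tag{11}$$

For $i=0$, we have $s_0=1$ and $|\psi_0|>\epsilon=\lambda_0$.

Assume (11) for $i-1$ and put $a=u_{i-1}g_i$. Then $\|a\|=1$ because $|g_i|=1$, and (6) gives $|\langle\psi_i,a\rangle|\ge\lambda_{i-1}$. By Cauchy–Schwarz, (9) and (2),

$$s_i\ge|\langle\tilde\psi_i,a\rangle|\ge\lambda_{i-1}-\Delta_i-\frac{q\gamma}{s_{i-1}}\ge\lambda_{i-1}-\Delta_i-\frac{\epsilon}{8n}. \tag{12}$$

The right side is at least $\lambda_i\ge\epsilon/2$, so $u_i$ is defined. Since $\langle\tilde\psi_i,u_i\rangle=s_i$, inequalities (10) and (12) give

$$|\langle\psi_i,u_i\rangle|\ge s_i-\Delta_i-\frac{\gamma}{s_i}\ge\lambda_{i-1}-2\Delta_i-\frac{\epsilon}{4n}=\lambda_i .$$

This proves (11).

At $i=m$, every $\ell_{m,j}$ equals $1$. Hence $\hat\psi_m=f$ and $\tilde\psi_m=v$, and both are real. By (10) and (11),

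$$\langle f,v\rangle\ge s_m^2-\gamma\ge\epsilon^2/4-\epsilon^2/16\ge\epsilon^2/8 .\qquad∎$$

**Lemma 3.** *Let $B=32nq/\epsilon$. On every execution, the running time and output size of $\mathrm{Sweep}_d(f,\epsilon)$ are at most $B^{O(2^d)}$.*

*Proof.* Let $S_d(B)$, $Q_d(B)$ and $T_d(B)$ be the worst-case circuit size, number of queries and time of a sweep, each taken to be at least $1$. In $T_d$, an answer from the sweep's own input oracle costs one step. All three quantities are $O(1)$ for $d=0$.

Let $d\ge1$. The quantities $M$, $1/\gamma$ and $|\Phi_i|$ are $B^{O(1)}$, and so are $R$ and $N$ in each call to $\mathrm{Fit}_{d-1}$. The sweep therefore performs $B^{O(1)}$ updates, $B^{O(1)}$ queries for estimating correlations, and $B^{O(1)}$ sweeps of degree $d-1$. Those sweeps have accuracy $\gamma/2$, so their parameter is $32nq/(\gamma/2)=B^2$.

An update adds the circuit of one function $v$ and $O(1)$ further gates, because $h_j$ and $\phi$ are already gates of the shared circuit. The shared circuit thus has size at most $B^{O(1)}S_{d-1}(B^2)$. Answering a query of a lower sweep takes one query to $f$ and one evaluation of this circuit. Consequently, for an absolute constant $C$,

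$$S_d(B)\le B^CS_{d-1}(B^2),\qquad Q_d(B)\le B^CQ_{d-1}(B^2),$$

$$T_d(B)\le B^C\left[T_{d-1}(B^2)+Q_{d-1}(B^2)\,S_{d-1}(B^2)\right].$$

Then $U_d=\max\{T_d,Q_dS_d\}$ satisfies $U_d(B)\le B^{2C+1}U_{d-1}(B^2)$. Iterating gives $U_d(B)=O\big(B^{(2C+1)(2^d-1)}\big)$. ∎

*Proof of Theorem 1.* We prove validity by induction on $d$. If $\|f\|_{(d)}>\epsilon$, each sweep returns $v$ with $\langle f,v\rangle\ge\epsilon^2/8$ with probability at least $1/2$. For $d=0$, this holds because the random constant has the sign of $\mathbb Ef$ with probability $1/2$. For $d\ge1$, it is Lemma 2.

Except with probability $2^{-r}+\delta/2\le\delta$, two things therefore hold: all $r$ estimates are accurate, and if $\|f\|_{(d)}>\epsilon$ then some sweep succeeds. A successful sweep has estimate at least $3\epsilon^2/32$, so "none" is returned only if $\|f\|_{(d)}\le\epsilon$. Any returned function has correlation at least $\epsilon^2/16-\epsilon^2/32=\epsilon^2/32$. The answer is thus correct.

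The procedure runs $r$ sweeps and evaluates their outputs at $O(r^2/\epsilon^4)$ points in total. Lemma 3 now gives the time bound. ∎

### 4.2 Proof of Theorem 2

*Proof.* By Theorem 1, $\mathrm{Find}_d$ is valid, so Lemma 1 applies with $M=1$, $\Phi=\{1\}$ and $\gamma=\tau$. The choice $\phi=1$ in (4) gives the first inequality in (3). The choices $\phi=h$ and $\phi=\operatorname{sign}h$ give the other two, because the constant $1$ is a phase.

There are at most $N=O(\tau^{-4})$ calls to $\mathrm{Find}_d$, each with accuracy $\tau/2$ and confidence parameter $\delta/N$. By Lemma 3, the circuit for $h$ always has size $(2nq/\tau)^{O(2^d)}$, which also bounds the cost of answering one query. Multiplying these bounds by the time in Theorem 1 proves the claim. ∎

### 4.3 Proof of Theorem 3

We rely on two published facts.

**Proposition 1** (Dvoretzky–Kiefer–Wolfowitz inequality [18]). *If $\hat F$ is the empirical distribution function of $s$ independent samples from an arbitrary distribution function $F$, then $\Pr[\sup_t|\hat F(t)-F(t)|>\eta]\le2\exp(-2s\eta^2)$.*

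**Proposition 2** (Muroga [19]). *For $D\ge2$, every function $\operatorname{sign}(w_0+\sum_{j=1}^Dw_jy_j)$ on $\{0,1\}^D$ has a representation of the same form with integer coefficients of magnitude $2^{O(D\log D)}$.*

The first lemma expands a threshold in phases. As in the simulation of large weights in [8], the cost depends only on the logarithm of the weights.

**Lemma 4.** *There is an absolute constant $C_0$ such that every function $\operatorname{sign}\big(\sum_{|S|\le d}\theta_S(c_S(x))\big)$ is a linear combination of members of $\mathcal P_d^n$ whose coefficients have total modulus at most $\Lambda:=C_0(nq+1)^{2d}$.*

*Proof.* The function is a linear threshold function of the $D\le(nq+1)^d$ indicators $\mathbf 1[c_S(x)=b]$, where $|S|\le d$ and $b\in[q]^S$. By Proposition 2, it equals $\operatorname{sign}P$, where $P$ is an integer combination of these indicators and $|P|<L$ for an integer $L=2^{O(D\log D)}$.

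Regard $\operatorname{sign}$ as a function on $\mathbb Z_{2L}=\{-L,\dots,L-1\}$. Its Fourier coefficient at $a\in\{-L,\dots,L-1\}$ is

$$\omega_a=\frac{1-(-1)^a}{2L}\sum_{t=0}^{L-1}e\Big(-\frac{at}{2L}\Big).$$

This vanishes for even $a$. For odd $a$,

$$|\omega_a|=\frac1{L\,|\sin(\pi a/(2L))|}\le\frac1{|a|}.$$

Hence $\operatorname{sign}P=\sum_a\omega_a\,e(aP/(2L))$ with $\sum_a|\omega_a|\le2(1+\ln L)=O(D^2)$. Each $e(aP/(2L))$ lies in $\mathcal P_d^n$. ∎

**Lemma 5.** *Let $\mu$ be a product distribution on $\mathbb R^n$ and let $\alpha\in(0,1)$. In time $(2ndk/\alpha)^{O(kd2^d)}\log^2(2/\delta)$, one can compute an explicit $h$ such that, with probability at least $1-\delta$,*

$$|\langle f-h,G\rangle|\le\alpha\quad\text{for all }G\in\mathcal T_{d,k}\cup\{h,\operatorname{sign}h\}. \tag{13}$$

*Proof.* Set $J=\lceil16ndk/\alpha\rceil$. By Proposition 1, $O(J^2\log(4n/\delta))$ samples give empirical distribution functions $\hat F_i$ that are all uniformly within $1/(2J)$ of the true ones, except with probability $\delta/2$. Assume this event.

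For $1\le j<J$, let $t_{i,j}=\min\{t:\hat F_i(t)\ge j/J\}$. The cells of axis $i$ are the distinct points $t_{i,j}$ and the open intervals that remain when these points are removed. We pad with empty cells to $q=2J$. Each open cell has empirical mass at most $1/J$, and therefore true mass at most $2/J$.

With these cells, apply Theorem 2 with confidence parameter $\delta/2$ and

$$\tau=\frac{\alpha}{2(1+\Lambda)^k}.$$

Since $\Lambda=(2ndk/\alpha)^{O(d)}$, the running time is as stated. Assume (3). It gives (13) for $h$ and $\operatorname{sign}h$.

Now let $G=\Gamma(\operatorname{sign}p_1,\dots,\operatorname{sign}p_k)$ with $\Gamma:\{\pm1\}^k\to\{\pm1\}$. We first replace $G$ by a function of the cells. For each axis $i$ and cell $b$, independently draw a representative $\xi_{i,b}$ from $\mu_i$ conditioned on that cell. Cells of mass zero get arbitrary representatives. For $x\sim\mu$, put $x_i'=\xi_{i,c_i(x)}$. The pairs $(x_i,x_i')$ are independent over $i$, and the two entries of each pair almost surely share a cell.

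Change $x$ into $x'$ one coordinate at a time. At step $i$, condition on all the other pairs. As a function of coordinate $i$, the polynomial $p_t$ is either identically zero or has at most $d$ roots. Its sign can change at this step only in the second case, and only if $x_i$ lies in an open cell containing a root. This has probability at most $2d/J$. Summing over $i$ and $t$,

$$\Pr_{x,\xi}[G(x)\ne G(x')]\le2ndk/J\le\alpha/8 .$$

Fix representatives for which $G'(x):=G(x')$ satisfies $\Pr_x[G\ne G']\le\alpha/8$.

Every monomial of $p_t$ involves at most $d$ coordinates, so Lemma 4 applies to each $\operatorname{sign}p_t(x')$. The multilinear expansion of $\Gamma$ has coefficients of modulus at most $1$, and $\mathcal P_d^n$ is closed under products. Hence $G'$ is a combination of phases whose coefficients have total modulus at most $(1+\Lambda)^k$. Using $|f-h|\le2$ and $|G-G'|\le2$, we obtain

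$$|\langle f-h,G\rangle|\le(1+\Lambda)^k\tau+4\Pr[G\ne G']\le\alpha .\qquad∎$$

*Proof of Theorem 3.* Apply Lemma 5 with $\alpha=\epsilon$. For every $G\in\mathcal T_{d,k}$,

$$\langle f,\operatorname{sign}h\rangle\ge\mathbb E|h|-\epsilon\ge\langle h,G\rangle-\epsilon\ge\langle f,G\rangle-2\epsilon. \tag{14}$$

Every $\{\pm1\}$-valued function $G$ has $\operatorname{err}(G)=(1-\langle f,G\rangle)/2$. Therefore $\operatorname{err}(\operatorname{sign}h)\le\operatorname{err}(G)+\epsilon$. ∎

### 4.4 Proof of Theorem 4

*Proof.* Put each of the $q$ values of a coordinate in its own cell, and apply Theorem 2 with $\tau=\epsilon/\sqrt\kappa$. Fourier expansion on $\mathbb Z_\kappa$ gives

$$G=\sigma(P\bmod\kappa)=\sum_{a\in\mathbb Z_\kappa}\hat\sigma(a)\,e(aP/\kappa).$$

By Parseval and Cauchy–Schwarz, $\sum_a|\hat\sigma(a)|\le\sqrt\kappa$. Each $e(aP/\kappa)$ lies in $\mathcal P_d^n$, so (3) gives $|\langle f-h,G\rangle|\le\epsilon$ and $|\langle f-h,\operatorname{sign}h\rangle|\le\epsilon$. The chain (14) then gives the error bound. ∎

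### 4.5 Proof of Theorem 5

The argument is a form of the discriminator lemma [11], which Jackson [12] used to learn majorities of parities.

*Proof.* Apply Lemma 5 with $k=1$ and $\alpha=\epsilon/(2W+1)$. The function $Z=1+2\sum_tw_tG_t$ takes odd integer values and has the sign of $f$, so $fZ\ge1$. Since $f$ takes values in $\{\pm1\}$ and $|h|\le1$, we have $f-h=f\,|f-h|$. Wherever $\operatorname{sign}h\ne f$, we have $|f-h|\ge1$. By (13),

$$\operatorname{err}(\operatorname{sign}h)\le\mathbb E|f-h|\le\langle f-h,Z\rangle\le(2W+1)\alpha=\epsilon .\qquad∎$$

### 4.6 Proof of Theorem 6

*Proof.* Apply Lemma 5 with $k=1$ and $\alpha=\epsilon/(2W+2)$. For a nondecreasing $\sigma:\mathbb R\to[-1,1]$,

$$\sigma(p(x))=\frac12\int_{-1}^1\operatorname{sign}\big(\sigma(p(x))-\theta\big)\,d\theta .$$

The set $\{t:\sigma(t)\ge\theta\}$ is empty, all of $\mathbb R$, or of the form $[a,\infty)$ or $(a,\infty)$. The integrand is accordingly a constant, $\operatorname{sign}(p-a)$ or $-\operatorname{sign}(a-p)$, and so belongs to $\mathcal T_{d,1}$. Thus (13) gives $|\langle f-h,G\rangle|\le W\alpha$ for every $G\in\mathcal N$. Since $\mathbb E[Y\mid x]=f(x)$,

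$$\mathbb E(Y-h)^2-\mathbb E(Y-G)^2=2\langle f-h,G-h\rangle-\|G-h\|^2\le2(W+1)\alpha=\epsilon .\qquad∎$$

## 5 Conclusion

We have shown that PTFs of every fixed degree are agnostically learnable with queries in fully polynomial time under all product distributions. The algorithm reduces degree $d$ to polynomially many problems of degree $d-1$ by fitting sampled columns against both the previous and the current fits. It also gives fully polynomial learners for modular polynomials, for majorities of PTFs, and for networks with one hidden layer of monotone bounded activations and polynomially bounded outer weight. The hypotheses are circuits rather than members of the class, and the exponent of the running time grows exponentially with $d$. Whether that growth is necessary remains open.
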